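# Alternating Fixed $n$ Bounds of Every Order for the Mean of a Gaussian Sample Maximum, and Complete Expansions for Its Mean and Median

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_{(n)}$ be the largest of $n$ independent standard normal variables. DasGupta, Lahiri and Stoyanov gave a fixed $n$ upper bound for $E[X_{(n)}]$ whose error has order $(\log n)^{-1/2}$. We give a series whose partial sums lie alternately above and below $E[X_{(n)}]$ for every $n\ge2$. Its terms are elementary functions of harmonic sums and one normal quantile. For fixed $k$, the error of the $k$th sum has exact order $(\log n)^{-k-1/2}$. About $\log n$ terms enclose the mean in an interval of length less than $3/n$. The main tool is that the derivative of $\Phi^{-1}(1-e^{-y})$ is a Stieltjes function.

We also obtain elementary upper and lower bounds, at most $2(2\log n)^{-3/2}$ apart, for the mean when $n\ge2$ and for the median when $n\ge3$. Finally, we expand both quantities to every order in $1/\log n$, with explicit remainder bounds for all $n\ge2$.

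**Key words:** normal maximum, mean, median, enveloping series, Mills ratio, Stieltjes function

**MSC:** 60E15, 60G70, 62E20, 62G30

## 1 Introduction

Let $X_1,\dots,X_n$ be iid standard normal, with distribution function $\Phi$ and density $\varphi$. Write $X_{(n)}$ for their maximum and $\theta_n$ for its median. These quantities calibrate thresholds in sparse estimation and multiple testing. Their natural expansion parameter, $1/\log n$, is never very small in practice, so one wants inequalities that hold at a given $n$. With $\gamma$ denoting Euler's constant, put
$$L=2\log n,\qquad u_n=\log(4\pi\log n)-2\gamma,\qquad v_n=\log(4\pi\log n)+2\log\log2 .$$

DasGupta, Lahiri and Stoyanov (2014), cited below as DLS, show in their Theorem 4.1 that for $n\ge7$,
$$E[X_{(n)}]\le \sqrt L-\frac{\log(4\pi\log n)-2}{2\sqrt L}+\frac{1.5\log(4\pi\log n)}{L^{3/2}}. \tag{1}$$
The right side exceeds the mean by $(1-\gamma+o(1))L^{-1/2}$. They also bound $\theta_n$ from above, and state three term asymptotic expansions for both quantities.

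Several other results are relevant. The approximation $\sqrt L-u_n/(2\sqrt L)$ is in Cramér (1946), and Nair (1981) gave asymptotic expansions for the moments of normal extremes. Orabona and Pál (2015) proved a fixed $n$ lower bound with the correct leading term. Hartigan (2014) and Gasull, Jolis and Utzet (2015) gave explicit quantile bounds. Those of Hartigan locate $\theta_n$ within $O(L^{-3/2}\log L)$.

The closest earlier bound for the mean is
$$E[X_{(n)}]\le \Phi^{-1}(1-e^{-H_n}),\qquad H_n=1+\tfrac12+\dots+\tfrac1n, \tag{2}$$
which comes from the convex transformation method of van Zwet (1964). Its error has order $L^{-3/2}$; see Boucheron and Thomas (2012, Proposition 4.4) for the corresponding statement about absolute values.

Our main result, Theorem 4.1, shows that (2) is the first of an infinite sequence of explicit bounds $S_1,S_2,\dots$. For all $n\ge2$ and $k\ge1$,
$$0<(-1)^k\big(E[X_{(n)}]-S_k\big)<|S_{k+1}-S_k|<\frac{1.1\,k!}{H_n^{k+1/2}}.$$
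Each step gains a factor of order $1/\log n$, and $k=\lfloor H_n\rfloor$ gives an error below $3/n$. The result is false for $n=1$.

There are also bounds of the same elementary form as (1). Theorem 4.2 states that for all $n\ge2$,
$$-\frac{2}{L^{3/2}}<E[X_{(n)}]-\left(\sqrt L-\frac{u_n}{2\sqrt L}-\frac{(u_n-2)^2}{8L^{3/2}}\right)<0 .$$
Theorem 3.1 is the analogue for the median. Theorem 5.1 continues both expansions to every order with a fixed $n$ remainder. It also corrects the third terms stated in DLS.

Taylor expansion of a quantile function is a classical route to moments of order statistics. See David and Johnson (1954), and Plackett (1958) and Saw (1960) for remainder estimates. What we add is the *sign* of the remainder on the exponential scale, at every order and every $n\ge2$. We have not found this in the literature. There are two ingredients. A conformal mapping argument exhibits the quantile as a mixture of logarithms. A single crossing argument then compares the two tails of an exponential maximum.

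Section 2 treats the quantile, Section 3 the median, Section 4 the mean, and Section 5 the expansions. The proofs are collected in Section 7. They use finitely many numerical values of standard functions, which are listed where needed.

## 2 Representation and Two-sided Bounds for the Normal Quantile

Let $Q=1-\Phi$, let $R=Q/\varphi$ be the Mills ratio, and put
$$h(y)=\Phi^{-1}(1-e^{-y}),\qquad y>0 .$$
Then $h'=R\circ h$ and $R'(x)=xR(x)-1$.

**Theorem 2.1.** *There is a nonzero positive measure $\nu$ on $[0,\infty)$ such that*
$$h'(y)=\int\frac{\nu(dt)}{t+y},\qquad y>0. \tag{3}$$
*Consequently $yh'(y)$ is nondecreasing, and for all $j\ge1$,*
$$0<(-1)^{j-1}h^{(j)}(y)\le (j-1)!\,h'(y)\,y^{1-j}. \tag{4}$$

**Comment:** The signs in (4) can also be obtained from the complete monotonicity of $R$, by the argument of Berg and Pedersen (2006, Lemma 5.1). Our lower bounds for the mean use the stronger property (3). Its proof is in the spirit of work on Pick properties of inverse functions, such as Uchiyama (2012).

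In the next two theorems $L$ and $v$ are free parameters. Define
$$z(L,v)=h\Big(\frac{L+\log(2\pi L)-v}{2}\Big),\qquad U(L,v)=\sqrt L-\frac{v}{2\sqrt L}-\frac{(v-2)^2}{8L^{3/2}} .$$

**Theorem 2.2.** *If $L\ge2\log10$ and $2<v\le\log L+1.105$, then*
$$1.6\le 8L^{3/2}\big(U(L,v)-z(L,v)\big)<7 .$$

For higher orders, let $A(t)=\sum_{m\ge0}(-1)^m(2m-1)!!\,t^m$ be Laplace's formal series, with $(-1)!!=1$. The equation
$$\xi=1-\varepsilon\big[v+\log \xi-2\log A(\varepsilon/\xi)\big] \tag{5}$$
determines recursively a formal power series $\xi=1+O(\varepsilon)$. Define polynomials $p_j$ by $\sqrt\xi=\sum_{j\ge0}p_j(v)\varepsilon^j$. The first four are
$$p_0=1,\quad p_1=-\frac v2,\quad p_2=-\frac{(v-2)^2+4}{8},\quad p_3=-\frac{v^3-8v^2+32v-56}{16}.$$
This formal inversion is classical; see Blair, Edwards and Johnson (1976). We need a remainder that is explicit in $v$ and in the order.

**Theorem 2.3.** *Let $k\ge1$, $v\in\mathbb R$ and $N=|v|+k$. Then $|p_j(v)|\le(5N)^j/9$ for $1\le j\le k$. If $L\ge10N$, then*
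$$\Big|\frac{z(L,v)}{\sqrt L}-\sum_{j<k}\frac{p_j(v)}{L^j}\Big|\le\Big(\frac{5N}{L}\Big)^k .$$

## 3 Two-sided Fixed $n$ Bounds for the Median

We return to $L=2\log n$.

**Theorem 3.1.** *For all $n\ge3$,*
$$U(L,v_n)-\frac{7}{8L^{3/2}}<\theta_n<U(L,v_n).$$

The upper bound in Theorem 3.1 of DLS adds a positive correction to $\sqrt L-v_n/(2\sqrt L)$. Here the correction is subtracted, and there is a matching lower bound.

## 4 Fixed $n$ Bounds of Every Order for the Mean

Write $H=H_n$ and $H^{(i)}=\sum_{l=1}^n l^{-i}$. Define rational numbers $m_j$, depending on $n$, by
$$m_0=1,\qquad m_1=0,\qquad jm_j=\sum_{i=2}^jH^{(i)}m_{j-i}\quad(j\ge2). \tag{6}$$
Put
$$T_j=m_j\,|h^{(j)}(H)|,\qquad S_k=h(H)+\sum_{j=2}^k(-1)^{j-1}T_j .$$

Only one quantile, $z=h(H)$, has to be evaluated. Indeed, $r=h'(H)$ equals $\sqrt{2\pi}\,e^{z^2/2-H}$. The rules $z'=r$ and $r'=r(zr-1)$ then express every derivative as a polynomial in $z$ and $r$. For example,
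$$T_2=\tfrac12H^{(2)}\,r(1-zr),\qquad T_3=\tfrac13H^{(3)}\big[r^3-r(2zr-1)(1-zr)\big].$$

**Theorem 4.1.** *For all $n\ge2$ and all $k\ge1$,*
$$0<(-1)^k\big(E[X_{(n)}]-S_k\big)<T_{k+1}<\frac{1.1\,k!}{H_n^{k+1/2}}. \tag{7}$$
*In particular, $S_k$ is an upper bound for the mean when $k$ is odd, and a lower bound when $k$ is even.*

For $n=1$ the mean is $0$ and $S_2\approx0.010$, so the range of $n$ cannot be enlarged.

Let $G$ be a standard Gumbel variable, and put $\bar m_j=E(G-\gamma)^j/j!$.

**Corollary 4.1.** *(a) For fixed $k\ge1$, as $n\to\infty$,*
$$|E[X_{(n)}]-S_k|\sim T_{k+1}\sim\frac{(2k-1)!!\,\bar m_{k+1}}{(2\log n)^{k+1/2}},\qquad\text{where }\bar m_{k+1}>0 .$$
*(b) For all $n\ge2$ and $k=\lfloor H_n\rfloor$, the mean lies between $S_k$ and $S_{k+1}$, and $|S_{k+1}-S_k|<3/n$.*

By (a), at no order can $T_{k+1}$ in (7) be replaced by $cT_{k+1}$ with a constant $c<1$. The case $k=2$ of the theorem supplies the lower half of the following elementary bounds.

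**Theorem 4.2.** *For all $n\ge2$,*
$$U(L,u_n)-\frac{2}{L^{3/2}}<E[X_{(n)}]<U(L,u_n).$$

This upper bound is smaller than the right side of (1) for every $n\ge2$. Table 1 compares the bounds. Its entries are rounded, and its last column is taken from DLS.

**Table 1**

| $n$ | $S_2$ | $E[X_{(n)}]$ | $S_3$ | Theorem 4.2 | Bound (2) | Bound (1) |
|---|---|---|---|---|---|---|
| 50 | 2.2460 | 2.2491 | 2.2534 | (2.213, 2.304) | 2.2863 | 2.73 |
| 500 | 3.0353 | 3.0367 | 3.0377 | (3.021, 3.067) | 3.0559 | 3.34 |
| $10^4$ | 3.8510 | 3.8516 | 3.8519 | (3.844, 3.869) | 3.8624 | 4.06 |
| $10^6$ | 4.8626 | 4.8629 | 4.8630 | (4.859, 4.872) | 4.8688 | 5.01 |

## 5 Complete Asymptotic Expansions with Explicit Remainders

Define polynomials $P_j(u)=E\,p_j\big(u-2(G-\gamma)\big)$. Thus
$$P_0=1,\quad P_1=-\frac u2,\quad P_2=p_2(u)-\frac{\pi^2}{12},\quad P_3=p_3(u)-\frac{\pi^2u}{8}+\frac{\pi^2}{3}+\zeta(3).$$

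**Theorem 5.1.** *For all $n\ge2$ and $k\ge1$,*
$$\Big|E[X_{(n)}]-\sum_{j<k}\frac{P_j(u_n)}{L^{j-1/2}}\Big|\le\frac{3\cdot10^k(u_n+4k)^k}{L^{k-1/2}},$$
$$\Big|\theta_n-\sum_{j<k}\frac{p_j(v_n)}{L^{j-1/2}}\Big|\le\frac{3\cdot10^k(v_n+4k)^k}{L^{k-1/2}}.$$

These constants are generous, and Theorem 4.1 is the better tool for computing the mean. Taking $k=3$ gives
$$8L^{3/2}\big(U(L,u_n)-E[X_{(n)}]\big)\to4+\tfrac23\pi^2,\qquad 8L^{3/2}\big(U(L,v_n)-\theta_n\big)\to4 .$$
Theorems 4.2 and 3.1 confine these two sequences to $(0,16)$ and $(0,7)$, respectively.

**Comment:** In Theorems 5.1 and 5.2 of the DLS manuscript, the third term is asymptotic to $+(\log\log n)^2/(8L^{3/2})$. The correct sign is negative, and the lower coefficients of that term change as well. Since $p_3$ and $P_3$ are cubic, the error after three correct terms has exact order $(\log\log n)^3/(\log n)^{5/2}$.

## 6 Further Possibilities

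For odd $k$, the proof of Theorem 4.1 shows that the Taylor polynomials of $h$ of degree $k$ dominate $h$ pointwise. They therefore give upper bounds for the mean of any normal order statistic. The lower bounds depend on the skewness of the exponential maximum, and we claim them only for $X_{(n)}$.

For fixed $n$ the series $\sum(-1)^{j-1}T_j$ diverges, because $m_j\ge1/j$ for $j\ge2$ and (3) forces factorial growth of $|h^{(j)}(H)|$. Like Stirling's series, it should be stopped near its smallest term.

## 7 Proofs

### 7.1 Proof of Theorem 2.1

We use the following characterization (Schilling, Song and Vondraček (2012), Corollary 7.4). Suppose that $f\ge0$ on $(0,\infty)$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}f\le0$ on the upper half-plane $\mathbb H$. Then $f(y)=b+\int_{[0,\infty)}(t+y)^{-1}\nu(dt)$ for some $b\ge0$ and some positive measure $\nu$.

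**Step 1:** The functions $Q$, $\varphi$ and $R$ are entire. Let
$$\mathcal D=\{z=x+is:\ s>0,\ xs>-\pi\}.$$
We claim that $\operatorname{Im}R<0$ on $\overline{\mathcal D}\setminus\mathbb R$. For $x\ge0$, the formula $R(z)=\int_0^\infty e^{-zt-t^2/2}dt$ gives
$$\operatorname{Im}R(z)=-\int_0^\infty e^{-xt-t^2/2}\sin(st)\,dt<0,$$
because the weight is positive and strictly decreasing.

For $x<0$, write $R(z)=\sqrt{2\pi}e^{z^2/2}-R(-z)$. The first term has nonpositive imaginary part, since $-\pi\le xs<0$. Also $\operatorname{Im}R(-z)>0$, by the first case and conjugation. This proves the claim.

**Step 2:** Since $R>0$ on $\mathbb R$, the function
$$\Lambda(z)=z^2/2+\log\sqrt{2\pi}-\operatorname{Log}R(z)$$
is holomorphic near $\overline{\mathcal D}$. It is real on $\mathbb R$, and it satisfies $e^{-\Lambda}=Q$ and $\Lambda'=1/R$. On $\overline{\mathcal D}\setminus\mathbb R$, Step 1 gives
$$xs<\operatorname{Im}\Lambda<xs+\pi,\qquad \partial_x\operatorname{Im}\Lambda>0. \tag{8}$$
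In particular, $\operatorname{Im}\Lambda\le0$ on $\partial\mathcal D$.

Let $\Omega=\{z\in\mathcal D:\operatorname{Im}\Lambda(z)>0\}$. By (8), $\Omega$ contains the open first quadrant and is stable under translation to the right. Hence it is connected.

**Step 3:** We show that $\Lambda:\Omega\to\mathbb H$ is proper. Let $z_m=x_m+is_m\in\Omega$ and $\Lambda(z_m)\to y\in\mathbb H$. Every finite limit point of $(z_m)$ lies in $\Omega$, because $\operatorname{Im}\Lambda\le0$ on $\partial\mathcal D$. By (8), $x_ms_m$ is bounded. If $(z_m)$ were unbounded, one of the following would hold along a subsequence.

- $s_m\to\infty$ and $x_m\to0$. We have $Q(z)\sim\varphi(z)/z$ uniformly in $|\arg z|\le2\pi/3$ (Olver et al. (2010), §7.12), so $|Q(z_m)|\to\infty$.
- $x_m\to+\infty$ and $s_m\to0$. Then $Q(z_m)-Q(x_m)\to0$, so $Q(z_m)\to0$.
- $x_m\to-\infty$ and $s_m\to0$. In the same way $Q(z_m)\to1$, while (8) gives $0<\operatorname{Im}y\le\pi$.

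Each case contradicts $Q(z_m)\to e^{-y}$.

**Step 4:** As $\Lambda'\ne0$, the proper map $\Lambda:\Omega\to\mathbb H$ is a covering. It is biholomorphic, because $\Omega$ is connected and $\mathbb H$ is simply connected.

For $y_0>0$ we have $\Lambda(h(y_0))=y_0$ and $\Lambda'(h(y_0))>0$. So the local inverse at $y_0$ sends nearby points of $\mathbb H$ into $\Omega$, and it agrees there with the global inverse. By reflection, $h$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $h(\mathbb H)=\Omega$.

By Step 1, $h'=R\circ h$ has negative imaginary part on $\mathbb H$. The characterization applies, and $b=0$ because $h'(y)\to0$ as $y\to\infty$. This proves (3). The remaining assertions follow from the monotonicity of $y/(t+y)$ and from differentiation of (3). ∎

### 7.2 Proof of Theorem 2.2

Put $z=z(L,v)$. The argument of $h$ exceeds $\log2$, so $z>0$. Let
$$\lambda=1/R(z),\qquad \kappa=\lambda^2-z^2,\qquad \delta=-\log(\lambda^2/L).$$
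The inequalities of Sampford (1953) and Birnbaum (1942) state that
$$\tfrac14\big(3z+\sqrt{z^2+8}\big)<\lambda<\tfrac12\big(z+\sqrt{z^2+4}\big).$$
They imply
$$\frac12+\frac{3}{1+\sqrt{1+8/z^2}}<\kappa<2,\qquad \lambda(\lambda-z)<1. \tag{9}$$
Taking logarithms in $Q(z)=\varphi(z)/\lambda$ gives
$$z^2=L-v+\delta,\qquad\text{and hence}\qquad v-\kappa=\delta+L(1-e^{-\delta}). \tag{10}$$
Since $v>2>\kappa$, we have $\delta>0$. Therefore $z^2>L-\log L-1.105>1.9$, and (9) gives $\kappa>1.4$. If $v>3.4$, then $\log L>2.295$, so that $z^2>6.4$ and $\kappa>1.7$.

We next show that
$$(v-2)(1-1/L)<L\delta\le v-1.4. \tag{11}$$
The left inequality follows from $v-2<(L+1)\delta$. For the right one, let $d=v-1.4$. The function $\delta\mapsto\delta+L(1-e^{-\delta})$ is increasing, and its value at $d/L$ is at least $d-d(d-2)/(2L)$. It suffices to show that this exceeds $v-\kappa$. If $v\le3.4$, it is at least $d>v-\kappa$. If $v>3.4$, it is at least
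$$d-\frac{(\log L)^2}{2L}\ge d-2e^{-2}>v-1.7>v-\kappa .$$

Now put
$$w=2\sqrt L(\sqrt L-z),\qquad \Theta=4L(w-v),\qquad \eta=\frac{w+v}{4L}.$$
The quantity to be bounded is $\Theta-(v-2)^2$. From $z^2=L-w+w^2/(4L)$ and (10) we get $\Theta=w^2-4L\delta$, that is,
$$(1-\eta)\Theta=v^2-4L\delta. \tag{12}$$
We have $v/L<0.572$ and $L-v<z^2<\lambda^2<L$, so $0.65<z/\sqrt L<1$. It follows that
$$0<w=\frac{2(L-z^2)}{1+z/\sqrt L}<1.22\,v,\qquad 0<\eta<\frac{0.555\,v}{L}<0.32 .$$

By (11) and (12), $\Theta\ge(v-2)^2+1.6$, which is the lower bound. In the other direction they give
$$(1-\eta)\big(\Theta-(v-2)^2-4\big)<\frac{q(v)}{L},\qquad q(v)=4(v-2)+0.555\,v\big((v-2)^2+4\big).$$
The cubics $q$ and $q-q'$ are increasing, and $(q-q')(2.63)>0$. Thus $q(v)e^{-v}$ decreases for $v\ge2.63$. Since $\log L+1.105>2.63$,
$$\frac{q(v)}L\le\frac{q(\log L+1.105)}{L}\le q(2.63)\,e^{-1.525}<2 .$$
Hence $\Theta-(v-2)^2<4+2/0.68<7$. ∎

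### 7.3 Proof of Theorem 2.3

Let $A_k$ consist of the terms of $A$ of degree less than $k$. Take complex $\varepsilon$ and $\xi$ with $|\varepsilon|\le1/(5N)$ and $|\xi-1|\le1/4$. Then $|\varepsilon/\xi|\le4/(15k)$. Since $(2m-1)!!\le m^m$, we get $|A_k(\varepsilon/\xi)-1|\le4/11$. Therefore
$$|v+\log\xi-2\log A_k(\varepsilon/\xi)|\le N .$$
Indeed, the logarithmic terms contribute less than $1.2$ when $k\ge2$, and less than $0.3$ when $k=1$.

By Rouché's theorem, (5) with $A_k$ in place of $A$ has exactly one root $\xi_k(\varepsilon)$ in $|\xi-1|<1/4$, and it is simple. This root is holomorphic in $\varepsilon$ and real for real $\varepsilon$. It satisfies $|\xi_k-1|\le1/5$, so $|\sqrt{\xi_k}-1|<1/9$.

The Taylor coefficients of $\sqrt{\xi_k}$ through order $k$ are the $p_j(v)$. Cauchy's estimates give the first assertion. For $\varepsilon=1/L\le1/(10N)$ they also give
$$\Big|\sqrt{\xi_k}-\sum_{j<k}p_j(v)\varepsilon^j\Big|\le\tfrac29(5N\varepsilon)^k. \tag{13}$$

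For such $L$ we have $z(L,v)>0$. As in (10), $z(L,v)^2/L$ is a zero of
$$f(\xi)=\xi-1+\varepsilon\big[v-\log\big(L\,R(\sqrt{L\xi})^2\big)\big],\qquad \xi>0 .$$
Here $f'\ge1$, because $R$ decreases. At $x=\sqrt{L\xi_k}$, the usual remainder bound for Laplace's series reads
$$|xR(x)-A_k(x^{-2})|\le(2k-1)!!\,x^{-2k}\le(5k\varepsilon/4)^k\le1/8 .$$
Both $xR(x)$ and $A_k(x^{-2})$ therefore exceed $1/2$. It follows that
$$|z(L,v)^2/L-\xi_k|\le|f(\xi_k)|\le4\varepsilon(5k\varepsilon/4)^k\le\tfrac1{10}(5N\varepsilon)^k .$$
Since $\xi_k\ge4/5$, this and (13) prove the theorem. ∎

### 7.4 Proof of Theorem 3.1

Define
$$g(t)=\Phi^{-1}\big(\exp(-e^{-t})\big)=-h(e^{-t}),\qquad t\in\mathbb R.$$
Then $X_{(n)}$ has the law of $g(\log n+G)$, and $\theta_n=g(\log n-\log\log2)$. The inequalities $ae^{-a/2}<1-e^{-a}<a$ with $a=e^{-t}$, together with the concavity of $h$, give
$$h(t)<g(t)<h(t)+\tfrac12e^{-t}h'(t),\qquad t>0. \tag{14}$$
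A similar comparison appears in Hartigan (2014, Theorem 2.2).

Let $n\ge10$, and let $(t,v)$ be either $(\log n-\log\log2,\ v_n)$ or $(\log n+\gamma,\ u_n)$. Then $h(t)=z(L,v)$, and Theorem 2.2 applies. Its proof gives $h'(t)^{-2}=z^2+\kappa>3.3$. Hence
$$8L^{3/2}\cdot\tfrac12e^{-t}h'(t)<\frac{4L^{3/2}\log2}{n\sqrt{3.3}}<1.6,$$
since the middle expression decreases for $n\ge10$ and is less than $1.51$ at $n=10$. For both choices of $(t,v)$ we conclude that
$$U(L,v)-\frac7{8L^{3/2}}<h(t)<g(t)<U(L,v). \tag{15}$$
The first choice proves the theorem for $n\ge10$. For the remaining $n$ we evaluate $\theta_n=\Phi^{-1}(2^{-1/n})$:

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\theta_n$ | 0.8193 | 0.9981 | 1.1290 | 1.2313 | 1.3149 | 1.3852 | 1.4457 |
| $8L^{3/2}(U(L,v_n)-\theta_n)$ | 0.6 | 1.1 | 1.4 | 1.6 | 1.8 | 2.0 | 2.2 |

All entries of the last row lie in $(0,7)$. ∎

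### 7.5 Proof of Theorem 4.1

We use throughout the standard inequalities $e^\gamma n<e^H<e^\gamma(n+1)$.

**Step 1: The coefficients.** Let $Y$ be the maximum of $n$ iid standard exponentials, with distribution function $F(y)=(1-e^{-y})^n$. Then $X_{(n)}$ has the law of $h(Y)$. By Rényi's representation, $Y$ is distributed as a sum of independent exponentials with means $1,1/2,\dots,1/n$. So $W=Y-H$ satisfies
$$\log Ee^{sW}=\sum_{i\ge2}H^{(i)}s^i/i,\qquad |s|<1 .$$
Differentiating and comparing with (6) shows that $m_j=EW^j/j!$.

Since $\sum_{i=2}^j\zeta(i)<j$, induction in (6) gives $0<m_j<1$ for $j\ge2$. The same argument applies to $\bar m_j$, with $\zeta(i)$ in place of $H^{(i)}$.

Let $z=h(H)$ and $r=h'(H)$. For $n\ge2$ we have $0<zr<1$ and $r\le h'(3/2)<3/4$. The function $r^2\log(\sqrt{2\pi}/r)$ increases on $(0,3/4]$. Hence
$$Hr^2=\tfrac12(zr)^2+r^2\log(\sqrt{2\pi}/r)<0.5+0.68<1.1^2 .$$
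Together with (4), this proves the last inequality in (7).

It remains to prove that $(-1)^k(E[X_{(n)}]-S_k)>0$ for every $k$. The middle inequality in (7) is this same statement for $k+1$.

**Step 2: Reduction to the logarithm.** Expand $(t+H+x)^{-1}$ in (3) as a finite geometric series in $x$, and integrate from $0$ to $W$. This gives
$$h(H+W)-\sum_{j=0}^k\frac{h^{(j)}(H)}{j!}W^j=(-1)^k\int_0^Wx^k\omega(x)\,dx, \tag{16}$$
where
$$\omega(x)=\int\frac{\nu(dt)}{(t+H)^k(t+H+x)}>0,\qquad x>-H .$$
The left side of (16) has expectation $E[X_{(n)}]-S_k$. For odd $k$ the integral on the right is positive whenever $W\ne0$, which settles that case.

Let $k$ be even. The function $(H+x)\omega(x)$ is nondecreasing. So, for either sign of $W$,
$$\int_0^Wx^k\omega(x)\,dx\ge\omega(0)\int_0^W\frac{Hx^k}{H+x}\,dx .$$
It is therefore enough to prove the positivity of
$$J_k=E\int_0^W\frac{Hx^k}{H+x}\,dx=\int_0^\infty x^k\big(f_+(x)-f_-(x)\big)\,dx,$$
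where
$$f_+(x)=\frac{H\,(1-F(H+x))}{H+x},\qquad f_-(x)=\frac{H\,F(H-x)}{H-x}\,\mathbf 1_{\{x<H\}} .$$
We do this except when $k=2$ and $n\in\{2,3\}$. Those two cases are checked directly at the end.

**Step 3: The functions $f_+$ and $f_-$ cross once.** We show that $\Delta=\log(f_+/f_-)$ is strictly convex on $[0,H)$. With $\rho=F'/(1-F)$, differentiation gives
$$\Delta''(x)=-\rho'(H+x)+(H+x)^{-2}+\beta(H-x),$$
where
$$\beta(y)=\frac{ne^y}{(e^y-1)^2}-\frac1{y^2}=\frac1{y^2}\Big[n\Big(\frac{y}{2\sinh(y/2)}\Big)^2-1\Big].$$

Put $\sigma=(n-1)/(e^y-1)$. Bernoulli's inequality gives
$$\rho(y)=\frac{n}{\sum_{j=0}^{n-1}(1-e^{-y})^{-j}}\le\frac1{1+\sigma/2}.$$
Moreover, $\rho'=\rho(\rho-1+\sigma)$. This expression is convex in $\rho$ and vanishes at $\rho=0$. Hence, for $y\ge H$,
$$\rho'(y)\le\frac\sigma2\cdot\frac{1+\sigma}{(1+\sigma/2)^2}\le\frac{n-1}{2(e^H-1)} .$$

On the other hand,
$$\beta(H)-\frac{n-1}{2(e^H-1)}=\frac{n+1}{2(e^H-1)}+\frac n{(e^H-1)^2}-\frac1{H^2}>0 .$$
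For $n\ge4$ this holds because the first term exceeds $e^{-\gamma}/2>1/4>H^{-2}$. For $n=2$ and $n=3$ the values are approximately $0.15$ and $0.19$. In particular $\beta(H)>0$, and the second formula for $\beta$ then shows that $\beta(y)\ge\beta(H)$ for $0<y\le H$. Thus $\Delta''>0$.

Next, $e^H-1>n/\log2$. This is checked directly for $n=2$, and it follows from $e^H>e^\gamma n$ for $n\ge3$. Hence $F(H)\ge\exp(-n/(e^H-1))>1/2$, which means that $\Delta(0)<0$. Also $\Delta(x)\to\infty$ as $x\uparrow H$, because $n\ge2$.

So there is an $x_0>0$ such that $f_+-f_-$ is negative on $(0,x_0)$ and positive on $(x_0,\infty)$. Consequently
$$J_{k+2}-x_0^2J_k=\int_0^\infty x^k(x^2-x_0^2)(f_+-f_-)\,dx>0. \tag{17}$$
Positivity of $J_k$ at one even order thus implies positivity at all higher even orders.

**Step 4: $J_2>0$ for $n\ge10$.** The sequence $c_n=ne^{-H_n}$ increases. So for $n\ge10$ we have $c_n>c:=0.534$ and $H>2.928$.

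For the right tail,
$$1-F(H+x)\ge1-\exp(-ce^{-x})\ge ce^{-x}-\tfrac12c^2e^{-2x}>0 .$$
The integrals over $(0,\infty)$ of the last function against $x^2$ and $x^3$ are $a_2=2c-c^2/8$ and $a_3=6c-3c^2/16$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty x^2f_+(x)\,dx\ge\frac{a_2^2}{a_2+a_3/2.928}>0.505. \tag{18}$$

For the left tail, maximizing the integrand below over $y$ gives
$$\frac{(3-y)e^y(e^y-1)}{y}=\int_1^2(3-y)e^{sy}\,ds\le\int_1^2\frac{e^{3s-1}}{s}\,ds=\frac{\operatorname{Ei}(6)-\operatorname{Ei}(3)}{e}<28 .$$
Thus $1/y-1/3<n/(e^y(e^y-1))$ for $y>0$ and $n\ge10$. With $y=H-x$, we obtain
$$-(\log f_-)'(x)=ne^{-y}+\frac{n}{e^y(e^y-1)}-\frac1y>c_ne^x-\frac13 .$$
Since $f_-(0)\le e^{-c_n}$, integration yields $f_-(x)\le\exp(x/3-ce^x)$.

Now differentiate the identity
$$\int_0^\infty e^{ax-ce^x}dx=\Gamma(a)c^{-a}-\sum_{m\ge0}\frac{(-c)^m}{m!\,(m+a)}$$
twice at $a=1/3$. With $\psi=\Gamma'/\Gamma$, this gives
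$$\int_0^\infty x^2f_-(x)\,dx\le\Gamma(\tfrac13)c^{-1/3}\Big[\big(\psi(\tfrac13)-\log c\big)^2+\psi'(\tfrac13)\Big]-2\sum_{m\ge0}\frac{(-c)^m}{m!\,(m+\frac13)^3}.$$
To six decimals, $\Gamma(\frac13)=2.678939$, $\psi(\frac13)=-3.132034$ and $\psi'(\frac13)=10.095597$. The first term is less than $54.06$. Twice the alternating sum exceeds $53.56$, as its first four terms show. So the integral is less than $0.5$, and (18) gives $J_2>0$.

**Step 5: The cases $2\le n\le9$.** For even $k$, direct integration and the binomial expansion of $F'$ give
$$\frac{J_k}{H^{k+1}}=E\log Y-\log H+\sum_{j=2}^k\frac{(-1)^j(j-1)!\,m_j}{H^j},$$
$$E\log Y=-\gamma+\sum_{j=2}^n(-1)^j\binom nj\log j .$$
These formulas give the following values.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $k$ | 4 | 4 | 2 | 2 | 2 | 2 | 2 | 2 |
| $J_k/H^{k+1}$ | 0.3123 | 0.1399 | 0.0035 | 0.0049 | 0.0054 | 0.0056 | 0.0057 | 0.0056 |

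By (17), only $k=2$ with $n=2,3$ remains.

- For $n=2$ we have $z\approx0.7617$, $r\approx0.7475$ and $S_2\approx0.5605$. The mean is $1/\sqrt\pi>0.564$.
- For $n=3$ we have $z\approx0.9950$, $r\approx0.6574$ and $S_2\approx0.8402$. The mean is $3/(2\sqrt\pi)>0.846$.

This completes the proof. ∎

### 7.6 Proof of Corollary 4.1

(a) We have $h'(y)\sim(2y)^{-1/2}$ as $y\to\infty$, and every derivative of $h$ is monotone by (4). The monotone density theorem therefore allows repeated differentiation of this relation:
$$|h^{(k+1)}(y)|\sim(2k-1)!!\,(2y)^{-k-1/2}.$$
By (6), $m_j\to\bar m_j>0$ for $j\ge2$. This gives the asymptotics of $T_{k+1}$, and shows that $T_{k+2}=o(T_{k+1})$. By (7) at orders $k$ and $k+1$, the absolute error of $S_k$ lies between $T_{k+1}-T_{k+2}$ and $T_{k+1}$.

(b) Write $H=k+d$ with $0\le d<1$. Then $d-k\log(1+d/k)\le d^2/(2k)<1/2$. Stirling's bound $k!\le\sqrt{2\pi k}\,(k/e)^ke^{1/12}$ now gives
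$$k!/H^k\le\sqrt{2\pi H}\,e^{7/12}e^{-H}.$$
By (7), $T_{k+1}<1.1\sqrt{2\pi}\,e^{7/12-\gamma}/n<3/n$. ∎

### 7.7 Proof of Theorem 4.2

Let $n\ge10$ and $t=\log n+\gamma$. By Theorem 2.1, $g'(s)=e^{-s}h'(e^{-s})$ is nonincreasing, so $g$ is concave. Jensen's inequality and (15) give
$$E[X_{(n)}]\le g(t)<U(L,u_n).$$

For the lower bound, note that $t<H$, that $h$ increases, and that $|h''|$ decreases. Theorem 4.1 with $k=2$ gives
$$E[X_{(n)}]>h(t)-\frac{\pi^2}{12}|h''(t)| .$$
Use the notation of Section 7.2 with $v=u_n$. By (9) and (11),
$$|h''(t)|=\frac{\lambda-z}{\lambda^2}<\lambda^{-3}=\frac{e^{3\delta/2}}{L^{3/2}},\qquad \delta<\frac{\log L-0.7}{L}\le e^{-1.7}.$$
Hence $\frac{\pi^2}{12}|h''(t)|<9/(8L^{3/2})$. Together with (15), this proves the lower bound.

For $n\le9$ we use the tabulated means (Harter (1961)):

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
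| $E[X_{(n)}]$ | 0.5642 | 0.8463 | 1.0294 | 1.1630 | 1.2672 | 1.3522 | 1.4236 | 1.4850 |
| $8L^{3/2}(U(L,u_n)-E[X_{(n)}])$ | 1.4 | 3.4 | 4.5 | 5.3 | 5.9 | 6.3 | 6.7 | 7.0 |

All entries of the last row lie in $(0,16)$. ∎

### 7.8 Proof of Theorem 5.1

Put $t=\log n+G$ and
$$V=u_n-2(G-\gamma),\qquad M=\frac{10(|V|+k)}{L},\qquad \Sigma=\sum_{j<k}p_j(V)L^{1/2-j}.$$
The error to be estimated is $E[g(t)-\Sigma]$.

On $\{M\le1\}$ we have $t\ge4.5$, $h(t)=z(L,V)$ and $h'(t)<1$. Theorem 2.3 and (14) give
$$|g(t)-\Sigma|\le\sqrt L\,M^k+\tfrac12e^{-t}.$$
On $\{M>1\}$, the coefficient bound in Theorem 2.3 gives
$$|\Sigma|\le\sqrt L\Big(1+\frac19\sum_{1\le j<k}(M/2)^j\Big)\le\frac{10}9\sqrt L\,M^k .$$
In both cases,
$$|g(t)-\Sigma|\le\Big(\frac{10}9\sqrt L+|g(t)|\Big)M^k+\tfrac12e^{-t}. \tag{19}$$

Let $b=(10(u_n+4k)/L)^k$. Since $\bar m_{2k}<1$, we have
$$\|G-\gamma\|_{2k}\le((2k)!)^{1/(2k)}\le k+\tfrac12 .$$
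As $u_n>0$, Minkowski's inequality yields $(EM^{2k})^{1/2}\le b$. By Jensen's inequality,
$$E\,g(t)^2\le E\max_iX_i^2\le4\log\big(nEe^{X_1^2/4}\big)=4\log(\sqrt2\,n)\le3L .$$
Finally, $Ee^{-t}=e^{-L/2}\le(k/L)^k\le b/40$. Taking expectations in (19), and using the Cauchy–Schwarz inequality and $L>1$, we obtain
$$E|g(t)-\Sigma|\le\Big(\frac{10}9+\sqrt3+\frac1{80}\Big)\sqrt L\,b<3\sqrt L\,b .$$

For the median, replace $G$ by the constant $-\log\log2$. Then $V=v_n>0$, $g(t)=\theta_n>0$ and $e^{-t}<1/n$. Also $\theta_n^2\le L$, because
$$\frac1{2n}\le1-2^{-1/n}=Q(\theta_n)\le\tfrac12e^{-\theta_n^2/2}.$$
So (19) gives the same bound with $v_n$ in place of $u_n$. ∎
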